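\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\K}{\mathcal K}
\newcommand{\cP}{\mathcal P}

\title{Universal Centres for Interval Deep Evidential Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval Deep Evidential Classification (IDEC) replaces the credal set of an ensemble by an interval of measures around one probability vector, and calibrates the width of the interval afterwards. The best centre depends on the width, but the centre has to be chosen first. We ask whether one centre can be nearly optimal at all widths, and show that it can. Every credal set has a centre whose total variation error at logarithmic width $2\rho$ is at most four times that of the best centre at width $\rho$, simultaneously for all $\rho$. The constants depend on neither the number of classes nor the size of the ensemble. The factor two is optimal, already for two classes and two members. If the width may be multiplied by a larger constant, the infimum of the error factor for $S$ members is exactly $2-2/S$. Our construction rests on a data processing inequality for a nonlinear clipping of likelihood ratios. Linear pooling cannot replace it: at the optimal width factor, no mixture of the members guarantees a constant error factor. The resulting centre gives a single distillation target for every calibration budget and input population.
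\end{abstract}

\section{Introduction}

An ensemble of probabilistic classifiers can be summarised by the convex hull of its predictions, a credal set. Evaluating all members at deployment is costly, so one would like a single network to stand in for them. In Interval Deep Evidential Classification (IDEC), introduced by \citet{idec}, this network outputs a probability vector $\pi$, which we call the centre. Multiplying each class probability by a factor between $1$ and $e^\rho$ and normalising gives an interval of measures. The width $\rho$ is then calibrated so that, on average over inputs, all distributions of a reference ensemble are close to the interval in total variation.

This procedure optimises the width and takes the centre as given; the experiments of \citet{idec} use one ensemble member. It would be natural to train the network towards the centre with the smallest error, but that centre depends on the width. At width zero it can ignore rare classes, whereas at large widths it is governed by ratios of very small probabilities. The width, in turn, is known only after calibration, and changes with the error budget and the input population. We therefore ask the following question.

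\begin{quote}
\emph{Does every credal set have one centre that is nearly optimal at all widths simultaneously?}
\end{quote}

We call a centre $(a,b)$-universal if, for every $\rho$, its error at width $a\rho$ is at most $b$ times the smallest error achievable at width $\rho$. No fixed pair $(a,b)$ is guaranteed by a designated ensemble member, by the mean of a large ensemble, or by the centre of the smallest enclosing interval. We prove that a $(2,4)$-universal centre nevertheless always exists, and determine the best possible value of each factor separately.

\paragraph{Centres of Credal Sets and Related Approaches.}
Intervals of measures are classical models in Bayesian sensitivity analysis and imprecise probability \citep{derobertis,walley}. Those used by IDEC are balls in Hilbert's projective metric \citep{cohen}. \citet{nielsen} study minimax centres in this geometry, which correspond to the case of zero approximation error. Credal distillation methods calibrate a neighbourhood of a given prediction \citep{huang}, or learn class probability bounds from an ensemble \citep{wang}. To our knowledge, no centre was known to compete with the best centre at every width, with constants independent of the credal set.

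A related choice arises in locally private sampling. \citet{husain} clip a rescaled density between fixed multiples of a reference distribution. \citet{park} and \citet{ghoukasian} identify minimax optimal clipping bounds for particular families of distributions, at a given privacy level. Our clipping operation is a close relative of theirs. We keep the input fixed and let the scale of the bounds vary, and we apply the operation to the centre as well as to the distributions being approximated.

Approximating many objectives with one solution is also a theme of facility location \citep{han}. We borrow geometric error levels and their offsets from online bidding \citep{chrobak}, and an argument of \citet{crandall} showing that order preserving, mass preserving maps are nonexpansive. What connects these tools to IDEC is a bound on the cost of moving a centre, with no amplification by $e^\rho$.

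\paragraph{Contributions and organisation of the paper.}
\begin{itemize}
\item \textbf{A projection principle.} Any centre can be moved into an interval whose error is $\xi$ while increasing its own error by at most $\xi$, at every width (Theorem~\ref{thm:move}).

\item \textbf{Universal centres with optimal factors.} Every credal set has a $(2,4)$-universal centre (Theorem~\ref{thm:main}). For ensembles of $S$ members, the smallest possible width factor is $2$, and the infimum of the error factor is $2-2/S$ (Theorem~\ref{thm:optimal}).

\item \textbf{The scope of linear pooling.} The ensemble mean is $(2,S-1)$-universal, which is optimal for $S=2$. For large ensembles, every mixture can fail (Theorem~\ref{thm:pool}). Universal centres also cease to exist if each class has its own width.

\item \textbf{Calibration and computation.} A universal centre competes with centres selected after seeing the calibration sample (Corollary~\ref{cor:cal}). It can be approximated by linear programming and sorting.
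\end{itemize}

Section~\ref{sec:back} fixes notation, and Section~\ref{sec:proj} develops the projection principle. Section~\ref{sec:univ} contains the main results, and Section~\ref{sec:disc} discusses what remains open. Proofs not given in the text are in Appendix~\ref{app}.

\section{Background}\label{sec:back}

\subsection{Intervals of Measures}

Let $\Delta$ be the simplex of probability vectors on $k\geq2$ labels. Inequalities between vectors, and their maximum $\vee$ and minimum $\wedge$, are taken coordinatewise. For nonnegative vectors $h,g$, write
\[
\|h\|=\sum_jh_j,\qquad E(h,g)=\sum_j(h_j-g_j)_+ .
\]
The excess $E$ is nondecreasing in $h$ and nonincreasing in $g$. It is jointly convex and positively homogeneous, and satisfies $E(h,g)\leq E(h,f)+E(f,g)$. On $\Delta$, it equals the total variation distance $\TV$.

\begin{definition}[IDEC Interval]
For a centre $\pi\in\Delta$ and a width $0\leq\rho<\infty$, let
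\[
\K_\rho(\pi)=\{p\in\Delta:\ t\pi\leq p\leq te^\rho\pi\ \text{for some }t>0\}.
\]
\end{definition}

For strictly positive $\pi$, this is the interval of \citet{idec}, whose perturbation parameter is $d=e^\rho-1$. We also allow zero coordinates. The set is compact and convex, and grows with $\rho$. Summing the defining inequalities gives $t\in[e^{-\rho},1]$. They also show that
\begin{equation}\label{eq:incl}
\pi\in\K_r(\pi')\quad\Longrightarrow\quad
\pi'\in\K_r(\pi)\ \text{ and }\ \K_\rho(\pi)\subseteq\K_{\rho+r}(\pi').
\end{equation}

\subsection{Reference Approximation Error}

Fix a reference credal set $\cP$, that is, a nonempty compact convex subset of $\Delta$. Define
\[
\delta_\rho(q,\pi)=\min_{p\in\K_\rho(\pi)}\TV(q,p),\qquad
D_\rho(\pi)=\max_{q\in\cP}\delta_\rho(q,\pi),\qquad
D^\star_\rho=\min_{\pi\in\Delta}D_\rho(\pi).
\]
The quantity $D_\rho(\pi)$ is the error calibrated by IDEC. It equals the largest amount by which the interval understates the worst case expectation under $\cP$ of a loss with values in $[0,1]$ \citep[Proposition~5.6]{idec}. Our benchmark $D_\rho^\star$ is the error of a centre chosen with knowledge of $\rho$.

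If $\cP=\Conv\{q_1,\ldots,q_S\}$, we call the $q_s$ generators; repetitions are allowed. Since $\delta_\rho$ is convex in $q$, the maximum defining $D_\rho$ is attained at a generator. The set $\K_\rho(\pi)$ consists of the normalisations of $(e^{\rho v_j}\pi_j)_j$, for $v\in[0,1]^k$. Hence $\delta_\rho(q,\pi)$ is jointly continuous in $(\rho,q,\pi)$. It follows that $D_\rho$ and $D^\star_\rho$ are continuous in all their arguments, including the generators. Both are nonincreasing in $\rho$.

\section{Projection onto an Interval of Measures}\label{sec:proj}

\subsection{Balanced Clipping}

\begin{definition}[Balanced Clipping]
Fix $\sigma\in\Delta$ and $\rho\geq0$. For a nonnegative vector $h$ and $t\geq0$, put
\[
C_th=(t\sigma)\vee(h\wedge te^\rho\sigma).
\]
The balanced clipping of $h$ is $\Pi_{\sigma,\rho}h=C_th$, with $t$ chosen so that $\|C_th\|=\|h\|$.
\end{definition}

Such a $t$ exists because $\|C_th\|$ is continuous and lies between $t$ and $te^\rho$. Every coordinate of $C_th$ is nondecreasing in $t$, so all admissible choices give the same vector.

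\begin{example}
Let $\sigma$ be uniform on three labels, $e^\rho=2$, and $h=(0.65,0.31,0.04)$. Then $\Pi_{\sigma,\rho}h=(0.46,0.31,0.23)$. The mass $0.19$ cut from the first label is added to the third.
\end{example}

Balanced clipping gives a closest point of the interval. The next lemma is a reformulation of the distance calculation in \citet[Proposition~5.7 and Lemma~A.1]{idec}; we include a direct proof that covers zero coordinates.

\begin{lemma}[Distance to an Interval]\label{lem:window}
For $q,\sigma\in\Delta$ and $\rho\geq0$,
\[
\delta_\rho(q,\sigma)=\TV(q,\Pi_{\sigma,\rho}q)
=\min_{t>0}\max\{E(t\sigma,q),\,E(q,te^\rho\sigma)\},
\]
and the minimum is attained at some $t\in[e^{-\rho},1]$.
\end{lemma}

Three consequences will be useful. First, the uniform centre and $t=ke^{-\rho}$ give $D^\star_\rho\leq ke^{-\rho}$. Second, $\delta_r(q,\pi)\leq\epsilon$ implies
\begin{equation}\label{eq:sym}
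E(e^{-r}\pi,q)\leq\epsilon,\qquad E(q,e^r\pi)\leq\epsilon.
\end{equation}
Third, it implies $t\pi_i\leq q_i+\epsilon$ and $q_j-\epsilon\leq te^r\pi_j$ for some $t>0$ and all labels $i,j$. Eliminating $t$ gives
\begin{equation}\label{eq:two}
(q_j-\epsilon)\,\pi_i\leq e^r(q_i+\epsilon)\,\pi_j .
\end{equation}

\subsection{Moving the Centre}

Although balanced clipping is nonlinear, it satisfies a data processing inequality for the IDEC error.

\begin{proposition}[Data Processing under Balanced Clipping]\label{prop:dpi}
Let $\Pi=\Pi_{\sigma,\rho}$. Then $E(\Pi h,\Pi g)\leq E(h,g)$ for all nonnegative $h,g$. Moreover, for all $q,\pi\in\Delta$ and every $r\geq0$,
\[
\delta_r(\Pi q,\Pi\pi)\leq\delta_r(q,\pi).
\]
\end{proposition}

The width $r$ need not be related to the width $\rho$ used for clipping. This gives the following projection principle.

\begin{theorem}[Cost of Moving the Centre]\label{thm:move}
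Let $\pi,\sigma\in\Delta$, $\rho\geq0$ and $\pi'=\Pi_{\sigma,\rho}\pi$. For every credal set $\cP$,
\[
D_{2\rho}(\pi')\leq D_\rho(\sigma),\qquad
D_r(\pi')\leq D_r(\pi)+D_\rho(\sigma)\quad\text{for all }r\geq0.
\]
\end{theorem}

The new centre inherits the accuracy of $\sigma$ at twice the width, and keeps that of $\pi$ up to an additive term. This does not follow from proximity of the centres: $\pi'$ can be far from $\pi$, and even a small change of centre can be amplified by a factor of order $e^r$. The cost is instead determined by how far clipping moves the reference distributions. Computing $\pi'$ does not require $\cP$, so two networks trained for different widths can be merged in this way without evaluating the reference.

\begin{proof}[Proof of Theorem~\ref{thm:move}]
Write $\Pi=\Pi_{\sigma,\rho}$. Since $\pi'\in\K_\rho(\sigma)$, \eqref{eq:incl} gives $\K_\rho(\sigma)\subseteq\K_{2\rho}(\pi')$, which proves the first inequality. For $q\in\cP$, the triangle inequality, Lemma~\ref{lem:window} and Proposition~\ref{prop:dpi} give
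\[
\delta_r(q,\Pi\pi)\leq\TV(q,\Pi q)+\delta_r(\Pi q,\Pi\pi)
\leq\delta_\rho(q,\sigma)+\delta_r(q,\pi).
\]
Maximising over $q$ proves the second.
\end{proof}

\section{Universal Centres}\label{sec:univ}

\subsection{One Centre for Every Width}

\begin{definition}[Universal Centre]
Let $a,b\geq1$. A vector $\pi\in\Delta$ is $(a,b)$-universal for $\cP$ if
\[
D_{a\rho}(\pi)\leq b\,D^\star_\rho\qquad\text{for every }\rho\geq0.
\]
We call $a$ the width factor and $b$ the error factor.
\end{definition}

The competing centre may change with $\rho$, whereas $\pi$ may not. Two labels already show that the requirement is restrictive.

\begin{example}\label{ex:binary}
Let $\cP=\Conv\{(1,0),(\frac12,\frac12)\}$. The interval of width $\rho$ around $\sigma\propto(1,e^{-\rho})$ consists of the vectors with $e^{-2\rho}\leq p_2/p_1\leq1$. Hence $D_\rho^\star\leq e^{-2\rho}$. Suppose that $\pi$ is $(a,b)$-universal. Applying \eqref{eq:two} to the two generators, with $\epsilon=be^{-2\rho}$, gives
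\[
(1-\epsilon)\pi_2\leq be^{(a-2)\rho}\pi_1,\qquad
(\tfrac12-\epsilon)\pi_1\leq e^{a\rho}(\tfrac12+\epsilon)\pi_2 .
\]
Choosing $\rho$ so that $\epsilon=\frac14$ in the second inequality yields
\begin{equation}\label{eq:binary}
\pi_2\geq\tfrac13(4b)^{-a/2}\pi_1 .
\end{equation}
In particular, $\pi_2>0$. Letting $\rho\to\infty$ in the first inequality then forces $a\geq2$.
\end{example}

Our main theorem shows that this width factor suffices for every credal set.

\begin{theorem}[Existence of a Universal Centre]\label{thm:main}
Every credal set $\cP\subseteq\Delta$ has a centre $\pi^\circ$ such that
\[
D_{2\rho}(\pi^\circ)\leq4D^\star_\rho\qquad\text{for every }\rho\geq0.
\]
\end{theorem}

The construction takes the narrowest intervals with errors at most $1/2,1/4,1/8,\ldots$, and clips a vector onto each of them in turn. Step $n$ secures error $2^{-n}$ at twice the corresponding width. By Theorem~\ref{thm:move}, all later steps together add at most another $2^{-n}$. Rounding a general error up to a power of two accounts for the remaining factor of two.

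\begin{remark}[Strictly Positive Predictions]\label{rem:closed}
Evidential networks output strictly positive vectors. With such generators, $D_\rho^\star=0$ for some finite $\rho$, so every universal centre is strictly positive too. Furthermore, by continuity, the tuples $(q_1,\ldots,q_S,\pi)$ for which $\pi$ is $(a,b)$-universal form a compact set. The failure of a given centre, or of all centres, therefore persists under small perturbations of the generators. In particular, the zero in Example~\ref{ex:binary} is inessential.
\end{remark}

\subsection{Optimal Width and Error Factors}

For small ensembles, the mean is already a good centre.

\begin{proposition}[The Ensemble Mean]\label{prop:mean}
Let $\cP=\Conv\{q_1,\ldots,q_S\}$ with $S\geq2$, and let $\bar q=S^{-1}\sum_sq_s$. For every $\rho\geq0$,
\[
D_{2\rho}(\bar q)\leq\frac{(S-1)(1+e^{2\rho})}{S-1+e^{2\rho}}\,D^\star_\rho .
\]
In particular, $\bar q$ is $(2,S-1)$-universal.
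\end{proposition}

For the three member ensembles of \citet{idec}, the mean is thus $(2,2)$-universal. At $\rho=0$, the factor reduces to the familiar centroid bound $2-2/S$. Combining the mean with several clipped centres extends this bound, approximately, to all widths.

\begin{theorem}[Reducing the Error Factor]\label{thm:eta}
Let $\cP$ have $S\geq2$ generators, and let $0<\eta\leq\frac12$. There is a centre $\pi^\eta$ with both of the following properties.

\smallskip\noindent
\textnormal{(i)} For every $\rho\geq0$, $\;D_{4\rho+8\log(1/\eta)}(\pi^\eta)\leq(1+4\eta)D^\star_\rho$.

\smallskip\noindent
\textnormal{(ii)} It is $\bigl(4+8\eta^{-1}\log(1/\eta),\ 2-2/S+5\eta\bigr)$-universal.
\end{theorem}

Part (i) shows that an additive allowance in the width brings the error factor arbitrarily close to one. For purely multiplicative guarantees, the following theorem identifies the limits. Call $(a,b)$ \emph{attainable for $S$ members} if every credal set with $S$ generators, on any finite label space, has an $(a,b)$-universal centre.

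\begin{theorem}[Optimal Factors]\label{thm:optimal}
Fix $S\geq2$. Over all pairs $(a,b)$ attainable for $S$ members,
\[
\min a=2,\qquad \inf b=2-\frac2S .
\]
For $S=2$, the attainable pairs are exactly those with $a\geq2$ and $b\geq1$.
\end{theorem}

The lower bound on $b$ holds however large $a$ is. Its proof uses $S-1$ pairs of labels with widely separated probabilities. Each width asks the centre to move on one pair, and each such move increases the error at all smaller widths.

\subsection{Limitations of Linear Pooling and Class Dependent Widths}

Inequality \eqref{eq:binary} rules out several familiar centres, whatever the constants $a$ and $b$. The generator $(1,0)$ violates it. If this generator is listed $S-1$ times, the mean violates it once $2S-1>3(4b)^{a/2}$; thus the linear dependence on $S$ in Proposition~\ref{prop:mean} is necessary. If it is replaced by $(1-\varepsilon,\varepsilon)$, the centre of the smallest enclosing interval is the normalised geometric mean of the two generators. That centre tends to $(1,0)$ as $\varepsilon\downarrow0$, and so fails by Remark~\ref{rem:closed}.

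One might hope to repair the mean by choosing its weights. At the optimal width factor, no choice of weights suffices.

\begin{theorem}[Failure of Linear Pooling]\label{thm:pool}
For every $b\geq1$, there is a credal set $\cP$ with finitely many strictly positive generators such that no element of $\cP$ is $(2,b)$-universal for $\cP$.
\end{theorem}

In these examples, the centre of Theorem~\ref{thm:main} must lie outside the credal set that it represents. Each of many widths requires a fixed amount of weight on its own group of generators, and a mixture cannot supply all of these amounts.

\citet{idec} suggest allowing the width to differ between classes. For $\mathbf r\in[0,\infty)^k$, let $\K_{\mathbf r}(\pi)$ consist of the normalisations of the vectors $h$ with $e^{-r_j/2}\pi_j\leq h_j\leq e^{r_j/2}\pi_j$ for all $j$. Define $D_{\mathbf r}$ and $D^\star_{\mathbf r}$ as before. Equal widths recover the IDEC interval.

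\begin{proposition}[Class Dependent Widths]\label{prop:class}
For all $a,b\geq1$, there is a finitely generated credal set for which no $\pi\in\Delta$ satisfies $D_{a\mathbf r}(\pi)\leq bD^\star_{\mathbf r}$ for every $\mathbf r$.
\end{proposition}

A common width is therefore essential for choosing the centre ahead of calibration with these guarantees.

\subsection{Consequences for Calibration}

Now let the reference $\cP(x)$ have $S\geq2$ strictly positive generators that depend measurably on an input $x$. Write $D_{\rho,x}$ for the corresponding error. For a map $\pi$ from inputs to centres, calibration inputs $X_1,\ldots,X_m$ and a budget $\zeta$, IDEC selects
\[
\hat\rho_\zeta(\pi)=\inf\left\{\rho\geq0:\
\frac{1+\sum_{i=1}^mD_{\rho,X_i}(\pi(X_i))}{m+1}\leq\zeta\right\},
\qquad\inf\varnothing=\infty.
\]
Suppose that $\pi$ is strictly positive and fixed before calibration, that $1/(m+1)<\zeta<1$, and that the calibration inputs and a new input are exchangeable. Then the expected error on the new input is at most $\zeta$ \citep[Theorem~5.8]{idec}, by conformal risk control \citep{crc}.

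Let $\pi^\circ(x)$ and $\pi^\eta(x)$ be the lexicographically smallest centres satisfying Theorems~\ref{thm:main} and~\ref{thm:eta}. The admissible sets are compact and have closed graphs in the generators, so these maps are measurable. They depend on neither the calibration sample nor the budget, so the preceding guarantee applies to them.

\begin{corollary}[Calibrated Width]\label{cor:cal}
For every calibration sample, every $\zeta>0$ and every map $\sigma$ from inputs to centres, including one selected using that sample,
\[
\hat\rho_{4\zeta}(\pi^\circ)\leq2\hat\rho_\zeta(\sigma),\qquad
\hat\rho_{(1+4\eta)\zeta}(\pi^\eta)\leq4\hat\rho_\zeta(\sigma)+8\log(1/\eta).
\]
\end{corollary}

\begin{proof}
Suppose that $\rho$ satisfies the calibration criterion for $\sigma$ and $\zeta$. At each input, $D_{2\rho,x}(\pi^\circ(x))\leq4D_{\rho,x}(\sigma(x))$. Hence $2\rho$ satisfies the criterion for $\pi^\circ$ and $4\zeta$. Taking infima proves the first inequality. The second follows in the same way from Theorem~\ref{thm:eta}(i).
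\end{proof}

Because the underlying bounds hold input by input, they also apply to input dependent widths and under any change of population. Computing $\pi^\circ(x)$ requires the reference, so its role is that of an offline training target. If a student network outputs a vector in $\K_\varepsilon(\pi^\circ(x))$, then \eqref{eq:incl} transfers the guarantee to the student at an additional width $\varepsilon$.

\subsection{Algorithm for the Centre}

Algorithm~\ref{alg} stops the construction after $N$ steps. The proof of Theorem~\ref{thm:main} shows that its output satisfies
\begin{equation}\label{eq:finite}
D_{2\rho}(\pi)\leq\max\{4D_\rho^\star,\,2^{-N}\}\qquad\text{for every }\rho\geq0.
\end{equation}

\begin{algorithm}[h!]
\caption{Construction of a Universal Centre}\label{alg}
\begin{algorithmic}[1]
\Require Generators $q_1,\ldots,q_S$; depth $N\geq1$
\Ensure A centre satisfying \eqref{eq:finite}
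\State Let $\pi$ be the uniform distribution.
\For{$n=1,\ldots,N$}
\State Find the smallest $\rho_n$ with $D^\star_{\rho_n}\leq2^{-n}$, and a centre $\sigma_n$ with $D_{\rho_n}(\sigma_n)\leq2^{-n}$.
\State Replace $\pi$ by $\Pi_{\sigma_n,\rho_n}\pi$.
\EndFor
\State Return $\pi$.
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:window}, with $\lambda_s=1/t$, we have $D_\rho^\star\leq\xi$ exactly when there are $\sigma\in\Delta$ and $\lambda_1,\ldots,\lambda_S\in[1,e^\rho]$ such that
\[
E(\sigma,\lambda_sq_s)\leq\lambda_s\xi,\qquad
E(\lambda_sq_s,e^\rho\sigma)\leq\lambda_s\xi,\qquad s=1,\ldots,S.
\]
For fixed $\rho$, introducing variables for the positive parts gives a linear programme with $O(Sk)$ variables and constraints. We can locate $\rho_n$ by bisection on $[0,\log(2^nk)]$. Returning a feasible endpoint within $\varepsilon$ of $\rho_n$ replaces the width $2\rho$ in \eqref{eq:finite} by $2\rho+2\varepsilon$. Each clipping takes $O(k\log k)$ operations, since $\|C_t\pi\|$ is piecewise linear in $t$ with at most $2k$ breakpoints.

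\section{Discussion and Conclusion}\label{sec:disc}

The centre of an IDEC interval can be chosen before its width at a constant cost. Doubling the logarithmic width is necessary and sufficient for a constant error factor, whatever the number of labels or ensemble members. The mean achieves such a factor for ensembles of bounded size. For general ensembles, one must be prepared to leave the credal set, and balanced clipping does so at a controlled cost.

These results concern widths and reference approximation errors. They do not bound the size of prediction regions, and we have not tested how accurately a network can learn the proposed targets.

We have determined the optimal value of each factor, but for $S\geq3$ we do not know whether both can be achieved together. At width factor two, the best error factor lies between $2-2/S$ and $\min\{S-1,4\}$. Does every credal set have a $(2,2)$-universal centre? By Theorem~\ref{thm:optimal}, a positive answer would characterise all pairs that are attainable independently of the ensemble size.

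\appendix
\section{Proofs}\label{app}

\subsection{Balanced Clipping and Data Processing}

Fix $\sigma$ and $\rho$, and write $\Pi=\Pi_{\sigma,\rho}$. Since $C_th-h=(t\sigma-h)_+-(h-te^\rho\sigma)_+$, the balancing condition is $\phi_h(t)=0$, where
\[
\phi_h(t)=E(t\sigma,h)-E(h,te^\rho\sigma).
\]
This function is nondecreasing in $t$ and nonincreasing in $h$.

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $\Pi q=C_\tau q$ with $\phi_q(\tau)=0$. Then $\Pi q\in\K_\rho(\sigma)$, $\tau\in[e^{-\rho},1]$, and
\[
\TV(q,\Pi q)=E(\tau\sigma,q)=E(q,\tau e^\rho\sigma).
\]
Put $F(t)=\max\{E(t\sigma,q),E(q,te^\rho\sigma)\}$. The first term is nondecreasing in $t$, the second is nonincreasing, and they agree at $\tau$. Thus $\min F=F(\tau)=\TV(q,\Pi q)$. Finally, any $p\in\Delta$ with $t\sigma\leq p\leq te^\rho\sigma$ satisfies $\TV(q,p)=E(p,q)=E(q,p)\geq F(t)$. Hence $\Pi q$ is a closest point.
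\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dpi}]
By construction, $\Pi$ preserves mass, and $\Pi(ch)=c\,\Pi h$ for $c>0$. We show that it preserves order. Let $h\leq g$, with $\phi_h(s)=\phi_g(t)=0$. If $s\leq t$, then $\Pi h=C_sh\leq C_tg=\Pi g$. If $s>t$, then
\[
0=\phi_h(s)\geq\phi_g(s)\geq\phi_g(t)=0.
\]
Thus $s$ also balances $g$, and $\Pi h=C_sh\leq C_sg=\Pi g$.

We now use the argument of \citet{crandall}. For arbitrary nonnegative $h,g$, the vector $\Pi(h\vee g)$ dominates both $\Pi h$ and $\Pi g$. Therefore
\[
E(\Pi h,\Pi g)\leq\|\Pi(h\vee g)\|-\|\Pi g\|=\|h\vee g\|-\|g\|=E(h,g).
\]
By homogeneity, for every $t>0$,
\[
E(t\,\Pi\pi,\Pi q)\leq E(t\pi,q),\qquad
E(\Pi q,te^r\,\Pi\pi)\leq E(q,te^r\pi).
\]
Lemma~\ref{lem:window}, applied at width $r$, completes the proof.
\end{proof}

\subsection{Construction of Universal Centres}

\begin{lemma}[Successive Clipping]\label{lem:chain}
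Let $\xi_n=\xi_0\beta^n$, where $\xi_0\geq1$ and $0<\beta<1$. There is $\pi\in\Delta$ such that, for all $n\geq0$ and $\rho\geq0$,
\[
D^\star_\rho\leq\xi_n\quad\Longrightarrow\quad D_{2\rho}(\pi)\leq\frac{\xi_n}{1-\beta}.
\]
Consequently, $\pi$ is $\bigl(2,1/(\beta(1-\beta))\bigr)$-universal.
\end{lemma}

\begin{proof}
Since $D_\rho^\star$ is continuous and tends to zero, there is a smallest $\rho_n$ with $D^\star_{\rho_n}\leq\xi_n$. Choose $\sigma_n$ with $D_{\rho_n}(\sigma_n)\leq\xi_n$. Start from any $\pi^{(0)}\in\Delta$, and set $\pi^{(n)}=\Pi_{\sigma_n,\rho_n}\pi^{(n-1)}$ for $n\geq1$.

The first inequality of Theorem~\ref{thm:move} gives $D_{2\rho_n}(\pi^{(n)})\leq\xi_n$ for $n\geq1$. This also holds for $n=0$, because $\xi_0\geq1$. The second inequality, applied at each later step, gives
\begin{equation}\label{eq:chain}
D_{2\rho_n}(\pi^{(N)})\leq\sum_{l=n}^N\xi_l\leq\frac{\xi_n}{1-\beta},\qquad N\geq n.
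\end{equation}
Let $\pi$ be a limit point of $(\pi^{(N)})$. By continuity, $D_{2\rho_n}(\pi)\leq\xi_n/(1-\beta)$ for every $n$. Since $D^\star_\rho\leq\xi_n$ implies $\rho\geq\rho_n$, the first claim follows.

If $D^\star_\rho>0$, apply it with the largest $n$ such that $\xi_n\geq D^\star_\rho$; then $\xi_n<D_\rho^\star/\beta$. If $D_\rho^\star=0$, let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and of \eqref{eq:finite}]
Take $\xi_0=1$ and $\beta=\frac12$ in Lemma~\ref{lem:chain}. For \eqref{eq:finite}, apply \eqref{eq:chain} with $n=N$ if $D_\rho^\star\leq2^{-N}$. Otherwise, use the $n<N$ with $2^{-n-1}<D_\rho^\star\leq2^{-n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Let $\sigma$ attain $\xi=D_\rho^\star$. By Lemma~\ref{lem:window}, there are $t_s\in[e^{-\rho},1]$ such that $E(t_s\sigma,q_s)$ and $E(q_s,t_se^\rho\sigma)$ are at most $\xi$. Fix $s$, and put $g=\sum_{i\neq s}q_i$ and $T=\sum_{i\neq s}t_i$. Then $E(T\sigma,g)$ and $E(g,Te^\rho\sigma)$ are at most $(S-1)\xi$. Define
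\[
\lambda=\frac{t_s}{t_s+e^{-\rho}T},\qquad \mu=\frac{t_s}{t_s+e^\rho T},
\]
so that $(1-\lambda)t_se^\rho=\lambda T$ and $\mu Te^\rho=(1-\mu)t_s$. Since $S\bar q=q_s+g$, the triangle inequality through these multiples of $\sigma$ gives
\begin{align*}
E(q_s,\lambda S\bar q)&=E((1-\lambda)q_s,\lambda g)\leq(1-\lambda)\xi+\lambda(S-1)\xi,\\
E(\mu S\bar q,q_s)&=E(\mu g,(1-\mu)q_s)\leq\mu(S-1)\xi+(1-\mu)\xi.
\end{align*}
We have $\mu\leq\lambda\leq e^{2\rho}\mu$. Lemma~\ref{lem:window}, with $t=\mu S$, therefore yields $\delta_{2\rho}(q_s,\bar q)\leq(1+(S-2)\lambda)\xi$. Finally, $t_s\leq1$ and $T\geq(S-1)e^{-\rho}$ imply $\lambda\leq e^{2\rho}/(S-1+e^{2\rho})$. Substitution proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eta}]
Let $N$ be the smallest integer with $(1+\eta)^N\geq1/\eta$; Bernoulli's inequality gives $N\leq\eta^{-2}$. Put $\beta=(1+\eta)^{-N}$, so that $\eta/(1+\eta)\leq\beta\leq\eta$. For $i=0,\ldots,N-1$, let $\pi^{[i]}$ be the centre given by Lemma~\ref{lem:chain} with $\xi_0=(1+\eta)^i$. Define
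\[
\pi^\eta=(1-\theta)\bar q+\frac\theta N\sum_{i=0}^{N-1}\pi^{[i]},\qquad\theta=\frac{\eta^2}3 .
\]
Fix $\rho$ and $q\in\cP$, and write $\xi=D_\rho^\star$. Together, the $N$ sequences of error levels contain every nonpositive integer power of $1+\eta$. Lemma~\ref{lem:chain} and $(1+\eta)/(1-\eta)\leq1+4\eta\leq3$ thus give
\begin{equation}\label{eq:offsets}
\max_iD_{2\rho}(\pi^{[i]})\leq\frac3\eta\,\xi,\qquad
\min_iD_{2\rho}(\pi^{[i]})\leq(1+4\eta)\xi.
\end{equation}

For (i), let $\sigma$ attain $D_\rho^\star$. Since $\bar q\in\cP$, \eqref{eq:sym} gives
\[
E(e^{-2\rho}\bar q,q)\leq e^{-2\rho}E(\bar q,e^\rho\sigma)+E(e^{-\rho}\sigma,q)\leq2\xi.
\]
Convexity, \eqref{eq:sym} and the first bound in \eqref{eq:offsets} then give $E(e^{-2\rho}\pi^\eta,q)\leq(2+\eta)\xi\leq3\xi$. Consequently,
\[
E(\tfrac13e^{-2\rho}\pi^\eta,q)\leq E(\tfrac13e^{-2\rho}\pi^\eta,\tfrac13q)\leq\xi.
\]
For an index $i$ attaining the minimum in \eqref{eq:offsets}, we have $\pi^\eta\geq(\theta/N)\pi^{[i]}$. Hence
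\[
E\bigl(q,(N/\theta)e^{2\rho}\pi^\eta\bigr)\leq E(q,e^{2\rho}\pi^{[i]})\leq(1+4\eta)\xi.
\]
The ratio of the two multiples of $\pi^\eta$ is $3Ne^{4\rho}/\theta\leq9\eta^{-4}e^{4\rho}\leq\eta^{-8}e^{4\rho}$. Lemma~\ref{lem:window} proves (i).

For (ii), the case $\rho\geq\eta$ follows from (i). If $\rho<\eta$, then $e^{2\rho}\leq1+4\eta$, and Proposition~\ref{prop:mean} gives
\[
D_{2\rho}(\bar q)\leq(1-1/S)(1+e^{2\rho})\xi\leq(2-2/S+4\eta)\xi.
\]
Apply \eqref{eq:sym} to each component of $\pi^\eta$, and use convexity and the first bound in \eqref{eq:offsets}. Both $E(e^{-2\rho}\pi^\eta,q)$ and $E(q,e^{2\rho}\pi^\eta)$ are then at most $(2-2/S+5\eta)\xi$. Lemma~\ref{lem:window} gives the same bound for $\delta_{4\rho}(q,\pi^\eta)$.
\end{proof}

\subsection{Lower Bounds and Obstructions}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Theorem~\ref{thm:main} and Example~\ref{ex:binary} give $\min a=2$. Proposition~\ref{prop:mean} then settles $S=2$, and Theorem~\ref{thm:eta} gives $\inf b\leq2-2/S$. It remains to prove that every attainable pair has $b\geq2-2/S$.

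\emph{The ensemble.} Put $n=S-1$, and use $2n$ labels $(l,+)$ and $(l,-)$, where $l\in\{1,\ldots,n\}$ is called the level. For $M\geq2$, let $M_l=M^{n+1-l}$ and $Z=2\sum_lM_l$. To $z\in[0,1]^n$, associate the strictly positive probability vector
\[
q(z)_{l,\pm}=\frac{M_l\pm z_l}{Z}.
\]
The generators are $q(z^0),\ldots,q(z^n)$, where $z^0=0$ and, for $s\geq1$,
\[
z^s_l=2^{-l}\ \ (l<s),\qquad z^s_s=2^{1-s},\qquad z^s_l=0\ \ (l>s).
\]

\emph{A good centre for each width.} For $m\in\{1,\ldots,n\}$, let $y^m$ have entry $2^{-m}$ at level $m$ and zero elsewhere. For every $s$,
\[
\sum_{l\geq m}|z^s_l-y^m_l|=2^{-m}.
\]
For $s\leq m$, only level $m$ contributes. For $s>m$, the sum is $\sum_{m<l<s}2^{-l}+2^{1-s}=2^{-m}$.

Let $w$ agree with $z^s$ below level $m$ and with $y^m$ elsewhere. Then $\TV(q(z^s),q(w))=2^{-m}/Z$. All coordinate ratios of $q(w)$ to $q(y^m)$ lie within $1/(MM_m)$ of one. Since $\log\frac{1+u}{1-u}\leq3u$ on $[0,\frac12]$, we obtain
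\[
D^\star_{\rho_m}\leq\frac{2^{-m}}Z,\qquad\text{where }\rho_m=\frac3{MM_m}.
\]
For $m=1$, we have $w=y^1$, so also $D_0^\star\leq1/(2Z)$.

\emph{Constraints on a universal centre.} Let $\pi$ be $(a,b)$-universal. Width zero gives $\TV(\pi,q(z^0))\leq b/(2Z)$. Hence the levels $l\geq m$ have total mass at most $(4M_m+b/2)/Z$ under $\pi$. Every $p\in\K_{a\rho_m}(\pi)$ satisfies $|p_j-\pi_j|\leq(e^{a\rho_m}-1)\pi_j$ at every label $j$. The sum of $|p_j-\pi_j|$ over these levels is therefore at most $\varepsilon/Z$, where
\[
\varepsilon=\max_m\,(e^{a\rho_m}-1)(4M_m+b/2)\longrightarrow0\qquad\text{as }M\to\infty.
\]
Put $x_l=Z(\pi_{l,+}-\pi_{l,-})/2$. Then
\[
|z_l-x_l|\leq\tfrac Z2\bigl(|q(z)_{l,+}-\pi_{l,+}|+|q(z)_{l,-}-\pi_{l,-}|\bigr).
\]
Choosing $p$ closest to $q(z^s)$ and using universality at $\rho_m$ gives
\begin{equation}\label{eq:tails}
\sum_{l\geq m}|z^s_l-x_l|\leq b\,2^{-m}+\varepsilon\qquad\text{for all }s,m.
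\end{equation}

Let $T_m=\sum_{l\geq m}|x_l|$ and $T_{n+1}=0$. Taking $s=m$ in \eqref{eq:tails} yields $2^{1-m}-|x_m|+T_{m+1}\leq b2^{-m}+\varepsilon$. Since $|x_m|=T_m-T_{m+1}$, this is
\[
2^mT_m-2^{m+1}T_{m+1}\geq2-b-2^m\varepsilon.
\]
Summing over $m$ gives $2T_1\geq n(2-b)-2^{n+1}\varepsilon$. Taking $s=0$ and $m=1$ in \eqref{eq:tails} gives $2T_1\leq b+2\varepsilon$. Letting $M\to\infty$, we conclude that $b\geq2n/(n+1)=2-2/S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Put $L=24b$, and choose an integer $n>8L^2$. For $l\geq1$, define
\[
N_l=n^{l-1},\qquad\rho_l=\log(LN_l),\qquad\beta_l=e^{-\rho_{l+1}}=\frac1{LnN_l}.
\]
The labels are $0$ and, at each level $l=1,\ldots,n$, a label $c_l$ and a block $B_l$ of $N_l$ further labels. Define a vector $H$ by $H_0=1$, $H_{c_l}=2^{-l}$, and $H_j=2^{-l}/N_l$ for $j\in B_l$.

Let $g$ be obtained from $H$ by multiplying each block $B_l$ by $\beta_l$. For $j\in B_l$, obtain $h^j$ from $g$ by raising coordinate $j$ to $H_j$ and lowering coordinate $c_l$ to $\beta_lH_{c_l}$. Then $1\leq\|h^j\|\leq3$. Let $\cP$ be generated by all the vectors $q^j=h^j/\|h^j\|$.

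\emph{The optimal error.} Every $h^j$ is at most $H$, equals $H$ at label $0$, and is at least $\beta_lH$ on level $l$. Since $\beta_l\geq e^{-\rho_m}$ for $l<m$,
\[
E(h^j,H)=0,\qquad E(e^{-\rho_m}H,h^j)\leq e^{-\rho_m}\sum_{l\geq m}2^{1-l}\leq2^{2-m}e^{-\rho_m}.
\]
Divide by $\|h^j\|\geq1$, and apply Lemma~\ref{lem:window} with centre $H/\|H\|$. This gives
\[
bD^\star_{\rho_m}\leq\epsilon_m:=\frac{2^{-m}}{6N_m}.
\]

\emph{A necessary condition.} For $j\in B_m$, we have $q^j_j\geq2\epsilon_m$ and $q^j_{c_m}\leq\epsilon_m$. By \eqref{eq:two}, a $(2,b)$-universal centre must therefore satisfy
\begin{equation}\label{eq:need}
\pi_j\geq\frac{e^{-2\rho_m}}2\,\pi_{c_m}=\frac{\pi_{c_m}}{2L^2N_m^2}\qquad\text{for all }m\text{ and }j\in B_m.
\end{equation}

\emph{Mixtures.} Every element of $\cP$ is proportional to $v=\sum_iw_ih^i$, for nonnegative weights $w_i$ summing to one. Some block $B_m$ receives total weight at most $1/n$, and some $j\in B_m$ has $w_j\leq1/(nN_m)$. For these indices,
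\[
v_{c_m}\geq2^{-m}(1-1/n)\geq2^{-m-1},\qquad
v_j\leq\frac{2^{-m}}{N_m}(\beta_m+w_j)\leq\frac{2^{1-m}}{nN_m^2}.
\]
Thus $v_j/v_{c_m}\leq4/(nN_m^2)<1/(2L^2N_m^2)$, which violates \eqref{eq:need}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
Put $\mu=1/(4b)$, and choose an integer $N>2(4b)^{a/2}/\mu$. On the labels $0,\ldots,N$, take the generators $q^j=(1-\mu)e_0+\mu e_j$ for $j=1,\ldots,N$, where $e_j$ is the point mass at $j$. Suppose that $\pi$ has the stated property. The centre $e_0$ gives $D^\star_{\mathbf0}\leq\mu$, so $\pi_0\geq1-\mu-b\mu\geq\frac12$. After relabelling, we may assume that $\pi_1\leq1/(2N)$.

Choose $r_0=0$, $r_1=\log(4b)$, and $r_j=\log(4bN)$ for $j\geq2$. Consider the box $h_0=1-\mu$, $\mu e^{-r_j}\leq h_j\leq\mu$ for $j\geq1$. Its normalisation is a convex set of the form $\K_{\mathbf r}(\sigma)$, with $\sigma$ proportional to the geometric mean of its endpoints. Each generator can be moved into the box by adding mass at most $\sum_{j\geq1}\mu e^{-r_j}\leq\mu/(2b)$. After normalising, it has moved by at most this amount in total variation. Hence $bD^\star_{\mathbf r}\leq\mu/2$.

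On the other hand, every $p\in\K_{a\mathbf r}(\pi)$ satisfies
\[
p_1\leq\frac{p_1}{p_0}\leq(4b)^{a/2}\,\frac{\pi_1}{\pi_0}\leq\frac{(4b)^{a/2}}N<\frac\mu2 .
\]
Since $q^1_1=\mu$, this gives $D_{a\mathbf r}(\pi)>\mu/2$, a contradiction.
\end{proof}

\end{document}
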